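# What a long run of integrator snippets samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrator snippet sampler of Andrieu, Camara Escudero and Zhang corrects leapfrog trajectories with importance weights and uses no accept/reject step. For a fixed number $P$ of tempering steps it is consistent as the number $N$ of particles grows. We ask what it returns when an equally spaced schedule is refined as $N$ grows, with $P=o(N)$. Under a drift condition and a nondegeneracy condition on the integrator, and unless $P$ grows very slowly, the answer is the target conditioned on unadjusted Hamiltonian Monte Carlo not diverging. This is the target itself exactly when the unadjusted chain has an invariant probability.

In particular, consider analytic potentials with superquadratic polynomial growth, uniformly along the path, and any stepsize and snippet length. The sampler is consistent if $P\ll\log\log\log N$ and converges to a different distribution if $\log\log\log N\ll P\ll N$. In the second regime the unbiased estimator of the normalising constant decays exponentially in $P$. We identify the decay rate and the tails of the limit, and solve the nonresonant Gaussian case in closed form.

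## 1 Overview and motivation: snippet SMC with a fine schedule

Let $\pi$ be a probability density on $\mathbb R^d$, placed at the end $\gamma=1$ of a path of probability densities $\pi_\gamma=e^{-U_\gamma}$, $\gamma\in[0,1]$. A sequential Monte Carlo (SMC) sampler [7] moves $N$ particles along this path in $P$ steps. We take equal steps, so an integer subscript $n$ stands for $\gamma=n/P$. Constant paths are allowed.

Throughout, $U_\gamma(x)$ and its first two derivatives in $x$ are continuous in $(\gamma,x)$, and $U_\gamma(x)\ge c|x|^2-C$. The letters $c,C$ denote positive constants that do not depend on $N$, $P$ or $n$. We write $B_R$ for the closed centred ball of radius $R$, $B=B_1$, and $a\ll b$ for $a/b\to0$.

Let $\varpi$ be the standard normal density and $\mu_\gamma=\pi_\gamma\otimes\varpi$. Fix a stepsize $\epsilon>0$ and a snippet length $T\ge1$, and put $\beta=1/(T+1)$. The leapfrog orbit $(x_k,v_k)=\psi_\gamma^k(x,v)$ is determined by
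$$x_{k\pm1}=F_\gamma(x_k)\pm\epsilon v_k,\qquad F_\gamma(x):=x-\tfrac{\epsilon^2}{2}\nabla U_\gamma(x).\tag{1}$$

**Algorithm 1** (Hamiltonian snippet SMC [1, Alg. 2]). Draw $X_0^1,\dots,X_0^N$ independently from $\pi_0$. For $n=1,\dots,P$:

1. Draw independent $V^i\sim\varpi$ and compute $(x^i_k,v^i_k)=\psi_n^k(X^i_{n-1},V^i)$ for $0\le k\le T$.
2. Set $w^i_k=\mu_n(x^i_k,v^i_k)/\mu_{n-1}(X^i_{n-1},V^i)$ and $G_n=\frac\beta N\sum_{i,k}w^i_k$.
3. Draw $X_n^1,\dots,X_n^N$ independently from the probability $\hat\pi_n\propto\sum_{i,k}w^i_k\delta_{x^i_k}$.

The output is $\hat\pi_P$ and $\hat Z_P$, where $\hat Z_n=G_1\cdots G_n$. As our densities are normalised, $\hat Z_P$ is the estimated ratio of normalising constants divided by the true one. Its mean is $1$.

The justification in [1] is that this is a standard SMC sampler for a sequence of mixtures, which gives consistency for fixed $P$. A user with a larger budget will, however, take more steps as well as more particles. With Metropolis moves and a bounded likelihood this is safe whenever $P=o(N)$ (Section 3.4). We ask what Algorithm 1 converges to in that regime.

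The answer need not be $\pi$. Take $d=1$, the constant path $\pi(x)\propto e^{-x^4/4}$, and any $\epsilon$ and $T$. If $P\ll\log\log\log N$, the output converges to $\pi$. If $\log\log\log N\ll P\ll N$, it converges to a density $\pi^\star$ with
$$\log\pi^\star(x)\sim-\epsilon^2x^6/8\qquad(|x|\to\infty),$$
although the particles start as exact draws from $\pi$.

Section 2 explains the mechanism on Gaussian targets and discusses earlier work. Section 3 states the general results and Section 4 their limitations. The longer proofs are in Appendices A–D.

## 2 An introductory example

### 2.1 A Gaussian target

Consider the constant path $\pi=\mathcal N(0,\operatorname{diag}(\sigma_i^2))$. Let $a_{i,k}$ be the Chebyshev polynomial of the first kind and degree $k$, evaluated at $1-\epsilon^2/(2\sigma_i^2)$. Call $\epsilon$ *nonresonant* if $|a_{i,k}|\ne1$ for all $i$ and $1\le k\le T$. This excludes finitely many stepsizes.

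**Example 1.** If $\epsilon$ is nonresonant and $\sqrt{\log N}\ll P\ll N$, then $\hat\pi_P$ converges weakly, in probability, to the centred Gaussian with independent coordinates and variances
$$\sigma_i^2\,\min\{1,\,4\sigma_i^2/\epsilon^2\}.$$
Moreover, in probability,
$$\hat Z_P^{1/P}\to\beta\sum_{k=0}^T\ \prod_{i:\ \epsilon>2\sigma_i}|a_{i,k}|^{-1}.\tag{2}$$

For $d=T=1$ and $\epsilon^2=8\sigma^2$, the sampler reports half the true variance and $\hat Z_P^{1/P}\to2/3$.

### 2.2 Justification

Define two operators,
$$K_\gamma f(x)=\beta\sum_{k=0}^T\int f(x_k)\,\varpi(v)\,\mathrm dv,\qquad L_\gamma u(x)=\beta\sum_{k=0}^T\int u(x_k)\,\varpi(v_k)\,\mathrm dv,$$
and write $K^{(k)}_\gamma f$ and $L^{(k)}_\gamma u$ for the individual integrals. The Markov kernel $K_\gamma$ is unadjusted Hamiltonian Monte Carlo (HMC) with a uniformly random number of steps.

We also divide the particle cloud by its target:
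$$\xi_n(u):=\frac1N\sum_{i=1}^N\frac{u(X^i_n)}{\pi_n(X_n^i)}.$$
Thus $\xi_n(\pi_n)=1$, and a perfect cloud corresponds to Lebesgue measure. Let $\mathcal F_n$ be the history up to the end of step $n$.

**Lemma 2.** For measurable $f,u\ge0$,
$$\int f\,L_\gamma u=\int u\,K_\gamma f,\qquad \mathbb E[G_n\xi_n(u)\mid\mathcal F_{n-1}]=\xi_{n-1}(L_nu).\tag{3}$$
In particular $\int L_\gamma u=\int u$ and $\mathbb E[\hat Z_n\xi_n(u)]=\int u$.

*Proof.* The leapfrog map preserves volume, and flipping the velocity conjugates it to its inverse. The change of variables $(x,v)\mapsto(x_k,-v_k)$ therefore gives the first identity. Given the snippets of step $n$, the mean of $G_n\xi_n(u)$ is
$$G_n\,\hat\pi_n(u/\pi_n)=\frac\beta N\sum_{i,k}\frac{\varpi(v^i_k)\,u(x^i_k)}{\pi_{n-1}(X^i_{n-1})\,\varpi(V^i)}.\tag{4}$$
Integrating out the $V^i$ gives the second. ∎

So, on average and up to normalisation, the density $h$ of the cloud relative to its target evolves by $h\mapsto Kh$. The algorithm is unbiased because $K1=1$.

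Heuristically, a finite cloud represents $1_{B_r}$ for some large $r$ rather than $1$. Now $K^n1_{B_r}$ is the probability that the unadjusted chain lies in $B_r$ at time $n$. If the chain escapes to infinity, this function shrinks and takes the shape of a decaying eigenfunction of $K$. Theorem 4 makes this rigorous.

In Example 1 that eigenfunction is explicit. In each coordinate $x_k=a_kx+c_kv$, and the Chebyshev identity gives $a_k^2=1+sc_k^2$ with $s=\epsilon^2/(4\sigma^4)-1/\sigma^2$. If $\epsilon>2\sigma$, then $s>0$ and
$$\int e^{-s(a_kx+c_kv)^2/2}\,\varpi(v)\,\mathrm dv=|a_k|^{-1}e^{-sx^2/2}.$$
Let $h$ be the product of the functions $e^{-sx^2/2}$ over the coordinates with $\epsilon>2\sigma_i$. It is an eigenfunction of $K$ with the eigenvalue in (2), and $h\pi$ is proportional to the stated Gaussian. We complete the proof in Section 3.2.

### 2.3 Links to the literature

Importance-weighted unadjusted Langevin and leapfrog moves are reviewed in [6]. The instability of such moves on light tails is classical [10, 13]. So is the principle that exponential averages are dominated by typical time-reversed paths [9]. Our proof of Proposition 5 uses truncation in the manner of [5].

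Stability results for SMC samplers with invariant kernels include [12, 15]. Caffarel, Del Moral and de Montella [3] prove time-uniform error bounds on noncompact spaces, for bounded potentials and Lyapunov functions that are integrable under the initial law. They also give a linear Gaussian example whose estimates blow up for fixed $N$. The bounds of [8] allow heavy-tailed density ratios at the price of an additive error. None of these results identifies a limit that differs from the exact Feynman–Kac flow.

The closest results are the selection principles for Fleming–Viot systems [2, 4, 14], in which a finite population picks out the minimal quasi-stationary distribution. The general theorem of Champagnat and Villemonais [4] needs a bounded killing rate that is smaller than the Lyapunov drift rate. From these works we borrow the scheme of combining tightness with a law of large numbers over a finite horizon.

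Here the solution that the population abandons is the sampler's own target, from which it is started. The weights are unbounded, the model depends on time, and we determine the order of the time needed to leave the target. The main tool is a drift inequality for a ratio of particle averages (Lemma 9), which uses only first moments of the weights.

## 3 Long runs of integrator snippet SMC

### 3.1 Assumptions on the integrator

The following conditions concern all $\gamma$ and $1\le k\le T$, with constants independent of $\gamma$.

**(N)** For every $x$, $\det(\partial x_k/\partial v)\neq0$ for almost every $v$.

**(H)** There is a Lipschitz function $\phi$ such that, on every orbit,
$$\phi(x_k)-\tfrac12|v_k|^2\le\phi(x_0)-c(|x_0|+|x_1|)+C.$$
We put $m=e^\phi$.

Condition (H) covers both stable and unstable integrators. Consider these three situations.

**(S)** $|\nabla U_\gamma(x)|\le C(1+|x|)$, and $|x_k|\le a|x_0|+C(1+|v_0|)$ for some $a<1$.

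**(U)** $\langle x,\nabla U_\gamma(x)\rangle\ge\Lambda|x|^2$ for $|x|\ge R_0$, where $\Lambda\epsilon^2>4$.

**(U+)** $\langle x,\nabla U_\gamma(x)\rangle\ge c|x|^{p_0}$ for $|x|\ge R_0$, where $p_0>2$.

Note that (U+) implies (U) for every $\epsilon>0$.

**Lemma 3.**

1. (S) implies (H) with $\phi=-|x|$, and (U) implies (H) with $\phi=|x|$.
2. (N) holds if $T=1$. It also holds under (U) if each $U_\gamma$ is real-analytic.
3. (N) and (H) pass to product targets, the functions $\phi$ being added.

### 3.2 The limit

Let $(Y_j)$ be the unadjusted chain with kernel $K_\gamma$ and $Y_0\sim\pi_\gamma$. Define
$$\rho_\gamma:=\lim_{j\to\infty}\mathbb P(Y_j\in B)^{1/j},\qquad\pi^\star_\gamma:=\lim_{j\to\infty}\operatorname{Law}(Y_0\mid Y_j\in B),\tag{5}$$
the second limit being weak. We write $\pi^\star$ when $\gamma=1$.

Set $t_N=\sqrt{\log N}$ in general. This may be lowered to $t_N=1$ if $\int m<\infty$, to $t_N=\log\log N$ under (U), and to $t_N=\log\log\log N$ under (U+).

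**Theorem 4.** Assume (N) and (H). The limits (5) exist, and the following hold.

1. If $\int m<\infty$, as under (S), then every $K_\gamma$ has an invariant probability, $\rho_\gamma=1$ and $\pi_\gamma^\star=\pi_\gamma$.
2. If $\int m=\infty$, as under (U), then no $K_\gamma$ has an invariant probability, $\beta<\rho_\gamma<1$ and $\pi^\star_\gamma\ne\pi_\gamma$.
3. In both cases, if $N\to\infty$ and $t_N\ll P\ll N$, then for every bounded continuous $f$, in probability,
$$\hat\pi_P(f)\to\pi^\star(f),\qquad\frac1P\log\hat Z_P\to\int_0^1\log\rho_\gamma\,\mathrm d\gamma.\tag{6}$$

*Completion of Example 1.* Each coordinate satisfies (S) or (U). It also satisfies (N), since $c_k\ne0$. The eigenfunction $h$ of Section 2.2 has $\int hm<\infty$, so the uniqueness statement in Lemma 8 gives $\pi^\star\propto h\pi$ and identifies $\rho$. ∎

The example shows that the constant $4$ in (U) cannot be lowered.

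The logistic regression posterior of [1] falls under case 1 when the stepsize is fixed, nonresonant for the Gaussian prior, and less than twice its smallest standard deviation. Indeed, the log-likelihood has bounded gradient, so $x_k$ is a bounded perturbation of the linear map of Section 2.2. This gives (S). By Brouwer's theorem it also makes $v\mapsto x_k$ onto, so (N) follows as in Appendix A.

### 3.3 Onset, tails and Gaussian priors

The time scales under (U) and (U+) cannot be improved.

**Proposition 5.** Suppose $|\nabla U_\gamma(x)|\le C(1+|x|)^p$ with $p\ge1$. If $P\ll\log\log\log N$, or if $p=1$ and $P\ll\log\log N$, then $\hat Z_P\to1$ and $\hat\pi_P(f)\to\pi(f)$ in probability for every bounded measurable $f$.

For superquadratic potentials, the tails of the limit are determined by the stepsize.

**Proposition 6.** Let $\pi=e^{-U}$ satisfy (N) and $\langle x,\nabla U(x)\rangle/|x|^2\to\infty$. Then $\pi^\star$ has a continuous density, and
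$$\log\frac{\pi^\star(x)}{\pi(x)}\sim-\frac{\epsilon^2}{8}|\nabla U(x)|^2\qquad(|x|\to\infty).$$

A path starting from a Gaussian prior does not satisfy (U+) at $\gamma=0$. We cover such paths in a shorter window.

**Proposition 7.** Suppose that (N) and (U+) hold on $[\gamma_0,1]$ for every $\gamma_0>0$, with constants depending on $\gamma_0$. If $\log\log\log N\ll P=O(\log N)$, then (6) holds, with $\pi^\star\neq\pi$ and $\rho_\gamma<1$ for all $\gamma>0$.

This applies, for instance, to $\pi_\gamma\propto\exp(-|x|^2/2-\gamma|x|^4)$.

### 3.4 Comparison with Metropolis weights

The discussion in [1] asks how Algorithm 1 compares with a Rao–Blackwellised Metropolis sampler. Consider the following version, which uses the same snippets.

Suppose the unnormalised densities $\tilde\pi_\gamma$ are nonincreasing in $\gamma$, as for a likelihood bounded by one. For $k\ge1$, give $x_k$ the weight $\min\{1,\mu_n(x_k,v_k)/\mu_n(x,v)\}$. Give the seed whatever remains of a total of $T+1$. Then multiply all these weights by $\tilde\pi_n(x)/\tilde\pi_{n-1}(x)$.

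The mean kernel is $Q_n=(\tilde\pi_n/\tilde\pi_{n-1})M_n$, where $M_n$ is a $\pi_n$-invariant Markov kernel, and $G_n\le1$. Hence the usual martingale $\hat Z_nN^{-1}\sum_iQ_{n+1}\cdots Q_Pf(X_n^i)$ has increments of variance at most $2\|f\|_\infty^2/N$. Its mean is $\pi(f)$ times the true ratio of normalising constants.

This sampler is therefore consistent for all $P=o(N)$. The inconsistency in Theorem 4 comes from the snippet weights.

## 4 Discussion

Under our assumptions, importance weighting removes the discretisation bias of unadjusted HMC from a long run exactly when that chain has an invariant probability. Otherwise the particles do not explode. Independent runs converge to the same wrong distribution, so agreement between their estimates of $\pi(f)$ will not reveal the problem.

These are limit theorems for fixed $d$, $\epsilon$ and $T$, and they give no rate in $N$. The discrepancy is large in Example 1. For a superquadratic target and small $\epsilon$ we expect it to be very small outside the tails. We have not treated $P$ of order $N$ or larger, nor the adaptive schedules and random stepsizes of [1].

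## A Proof of Lemma 3

*Unstable case.* Under (U), $|F(x)|\ge\kappa|x|$ for $|x|\ge R_0$, where $\kappa=\Lambda\epsilon^2/2-1>1$. By (1), $x_{j+1}+x_{j-1}=2F(x_j)$. So $j\mapsto|x_j|$ has no interior maximum above $R_0$, and
$$\max_{0\le j\le k}|x_j|\le M:=\max\{|x_0|,|x_k|,R_0\}.\tag{7}$$

Fix $a\in(1/\kappa,1)$. If $|x_k|\ge aM$, then
$$\epsilon|v_k|\ge|F(x_k)|-|x_{k-1}|\ge(a\kappa-1)M-C.$$
Hence $|x_k|-|v_k|^2/2\le C-2M\le C-|x_0|-|x_1|$. If instead $|x_k|<aM$, then $M\le|x_0|+R_0$ and
$$|x_k|\le M-(1-a)M\le|x_0|+R_0-\tfrac{1-a}2(|x_0|+|x_1|).$$
Either way (H) holds with $\phi=|x|$.

*Stable case.* Applying (S) to the reversed orbit gives $|x_0|\le a|x_k|+C(1+|v_k|)$ and $|x_1|\le C(1+|x_k|+|v_k|)$. For small $c$ it follows that
$$(1+c)|x_0|+c|x_1|\le|x_k|+|v_k|^2/2+C,$$
which is (H) with $\phi=-|x|$.

*Nondegeneracy.* The case $k=1$ is clear from (1). For $k\ge2$, fix $x_0$ and $x_k$ and consider
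$$(x_1,\dots,x_{k-1})\mapsto\sum_{j=1}^{k-1}U(x_j)-\frac1{2\epsilon^2}\sum_{j=0}^{k-1}|x_{j+1}-x_j|^2.$$
Under (U) this is at least $(\Lambda/2-2/\epsilon^2)\sum_{j=1}^{k-1}|x_j|^2-C$, so it has a minimiser. Its critical points are leapfrog orbits. Thus $v\mapsto x_k$ is onto, and by Sard's theorem its Jacobian determinant is not identically zero. An analytic function that is not identically zero vanishes only on a null set.

Part 3 holds because the leapfrog map acts separately on the factors. ∎

## B The unadjusted chain

Put $\|u\|=\sup|u|/m$. Let $\mathsf E$ be the Banach space of continuous $u$ with $u/m\to0$ at infinity. Since $\phi$ is Lipschitz, $\gamma\mapsto\pi_\gamma$ is a continuous path in $\mathsf E$.

We use the Krein–Rutman theorem [11] in the following form. If a compact positive operator on a Banach lattice has positive spectral radius, then that radius is an eigenvalue of the operator and of its adjoint, with nonnegative eigenvectors.

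**Lemma 8.** Assume (N) and (H). The map $\gamma\mapsto L_\gamma$ is continuous in operator norm on $\mathsf E$, and
$$L_\gamma m\le(\beta+Ce^{-c|x|})\,m.\tag{8}$$
Fix $\gamma$ and drop it from the notation. There are $\rho>\beta$, a positive $g\in\mathsf E$ and a positive function $h$ such that $\int hm<\infty$, $\int h\pi=\int hg=1$, $Lg=\rho g$, $Kh=\rho h$ almost everywhere, and
$$\Big\|\rho^{-j}L^ju-g\int hu\Big\|\to0\qquad(u\in\mathsf E).\tag{9}$$
Any nonnegative eigenfunction $h'$ of $K$ with $0<\int h'm<\infty$ has eigenvalue $\rho$ and is almost everywhere a multiple of $h$.

*Proof.* Let $k\ge1$. We have $L_\gamma^{(k)}(mf)(x)=\nu_{\gamma,x}(f)$, where $\nu_{\gamma,x}$ is the image of $\varpi(v_k)m(x_k)\,\mathrm dv$ under $v\mapsto x_k$. By (H) this density is at most $Cm(x)e^{-c|x|-c|F_\gamma(x)+\epsilon v|}$. That proves (8) and shows that the density is $L^1$-continuous in $(\gamma,x)$.

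The map $v\mapsto x_k$ depends continuously on $(\gamma,x)$ in $C^1_{\rm loc}$. By (N), the density at a given $(\gamma,x)$ can be approximated in $L^1$ by a finite sum of continuous functions, each supported in a small ball on which this map and all nearby ones are diffeomorphisms. The change of variables formula then shows that $\nu_{\gamma,x}$ is continuous in total variation. With (8), this gives norm continuity in $\gamma$. By the Arzelà–Ascoli theorem it also shows that $A:=L-\beta I$ is compact.

The kernel $L^{(1)}$ has the positive continuous density $\epsilon^{-d}\varpi((F(y)-x)/\epsilon)$. Hence each nonzero, compactly supported, continuous $u\ge0$ satisfies $Au\ge cu$ for some $c>0$, and $A$ has positive spectral radius. Call it $\rho-\beta$. Using (N) as well, each measure $A(x,\cdot)$ is equivalent to Lebesgue measure.

The Krein–Rutman theorem therefore gives an eigenfunction $g>0$ and an eigenmeasure $h\,\mathrm dx$, with $h>0$ and $\int hm<\infty$. We normalise them as stated. By (3), $Kh=\rho h$ almost everywhere.

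Suppose $u$ is real, $Au=(\rho-\beta)u$ and $\int hu=0$. Then $A|u|\ge|Au|=(\rho-\beta)|u|$, and integrating against $h$ forces equality. So $u$ has constant sign, and thus $u=0$.

On the invariant hyperplane $\{\int hu=0\}$, the spectrum of the compact operator $A$ therefore lies in the disc of radius $\rho-\beta$ and omits the point $\rho-\beta$. Consequently $L$ has spectral radius less than $\rho$ there, which proves (9).

Finally, testing $h'$ against $g$ shows that its eigenvalue is $\rho$. Then (9) gives $\int h'u=\int h'g\int hu$ for all $u\in\mathsf E$. ∎

*Proof of Theorem 4, parts 1 and 2.* For bounded continuous $f$, (3) and (9) give
$$\rho^{-j}\,\mathbb E[f(Y_0)1_B(Y_j)]=\rho^{-j}\int_BL^j(\pi f)\to\int_Bg\int h\pi f.$$
So the limits (5) exist and equal $\rho$ and $h\pi$.

For compactly supported continuous $u\ge0$, Fatou's lemma gives $\int g\int hu\le\liminf_j\rho^{-j}\int u$. Hence $\rho\le1$.

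If $\rho=1$, the same inequality shows that $\int g<\infty$ and $h\int g\le1$ almost everywhere. Since $\int hg=1$, the function $h$ is then constant. Thus $\pi^\star=\pi$ and $\int m<\infty$, and $g/\int g$ is an invariant density. Conversely, if $\int m<\infty$ then $g$ is integrable, and $\int g=\int Lg=\rho\int g$ gives $\rho=1$.

If $\rho<1$, then $h$ is not constant, so $\pi^\star\ne\pi$. Moreover $\int_BL^ju\to0$ for compactly supported continuous $u$, and so for all $u\in L^1$. An invariant probability $\nu$ would satisfy $\nu=T^{-1}\sum_{k\ge1}\nu K^{(k)}$. It would therefore have a density and charge $B$, a contradiction. ∎

*Proof of Proposition 6.* Put $\Phi=|F|^2/(2\epsilon^2)$, so that $\Phi\sim\epsilon^2|\nabla U|^2/8$. Fix $a\in(0,1)$, let $W=e^{-a\Phi}$, and choose $\delta\in(0,1)$ with $(1-\delta)^2>a$.

As $|x|\to\infty$, the event $\epsilon|v|>(1-\delta)|F(x)|$ has probability $o(W(x))$. Off this event, and for large $|x|$, we have $|x_1|\ge\delta|F(x)|>|x|$. Then (7) gives $|x_k|\ge\delta|F(x)|$ for $k\ge1$. Since $|F(y)|/|y|\to\infty$, it follows that $W(x_k)\le W(x)^2$. Hence $(K-\beta I)W=o(W)$.

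As in Lemma 8, $K-\beta I$ is compact with positive spectral radius on the space defined by the weight $W$. So $K$ has a nonzero continuous eigenfunction with $0\le h'\le CW$. Since $\int We^{|x|}<\infty$, it is a multiple of $h$. Thus $h\le C_ae^{-a\Phi}$ for every $a<1$. In the other direction,
$$\rho h(x)\ge\beta\epsilon^{-d}\int_Bh(y)\,\varpi\Big(\frac{y-F(x)}\epsilon\Big)\mathrm dy\ge c\,e^{-(|F(x)|+1)^2/(2\epsilon^2)}.\qquad∎$$

## C The particle system

### C.1 A drift inequality for ratios

Let $b_n=\xi_n(1_B)$, and note that $b_n\le C$. We study $\xi_n(u)/b_n$, in which the random normalisation $G_n$ cancels.

**Lemma 9.** Assume (H) and $P=o(N)$. There are $\lambda,\theta\in(0,1)$ and decreasing events $\Omega_n\in\mathcal F_n$, with $\mathbb P(\Omega_P)\to1$, such that the following hold.

1. $b_0\ge c$ on $\Omega_0$, and $G_nb_n\ge\lambda b_{n-1}$ on $\Omega_n$.
2. For all measurable $u\ge0$ and $n\le P$,
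$$J_n(u):=\mathbb E\Big[1_{\Omega_n}\frac{\xi_n(u)}{b_n}\Big]\le C\|u\|+C\theta^ne^{Ct_N}\Big(\|u\|+\int u\Big).\tag{10}$$

*Proof.* Put
$$\alpha_R=\beta\inf_{\gamma,\,|x|\le R}L^{(1)}_\gamma1_B(x)>0,\qquad\lambda=\beta+\frac{\alpha_1}4,\qquad\lambda'=\beta+\frac{\alpha_1}8,\qquad\theta=\frac{\lambda'}\lambda.$$
Since $L^{(1)}_\gamma$ preserves integrals, $\alpha_1\le\beta$ and so $\lambda<1$. By (8), choose $R\ge3$ with $L_\gamma m\le\lambda'm$ outside $B_R$. Choose $r_N=C\sqrt{\log N}$ with $\sup_\gamma\pi_\gamma(B_{r_N}^c)\le N^{-2}$.

Let $\Omega_0$ be the event that $b_0\ge|B|/2$ and all initial particles lie in $B_{r_N}$. Its probability tends to one. For $n\ge1$ let
$$\Omega_n=\Omega_{n-1}\cap\big\{G_nb_n\ge\max\{\lambda b_{n-1},\ \tfrac14\alpha_R\,\xi_{n-1}(1_{B_R})\}\big\}.$$
Part 1 holds by construction.

*Step 1: the probability of failure.* Let $\hat b_n=\hat\pi_n(1_B/\pi_n)$. In (4), keep the terms with $k=0$, and those with $k=1$ whose seed lies in $B_R$. This gives $G_n\hat b_n\ge\beta b_{n-1}+S$, where $S$ collects the latter terms.

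Given $\mathcal F_{n-1}$, the variable $S$ is an average of $N$ independent variables in $[0,C]$, because $x\in B_R$ and $x_1\in B$ bound $v$. Its mean satisfies
$$s\ge\max\{\alpha_1b_{n-1},\ \alpha_R\xi_{n-1}(1_{B_R})\}.$$
Its variance is at most $Cs/N$. So $S<s/2$ has conditional probability at most $C/(Nb_{n-1})$.

Given the snippets, $b_n$ is an average of $N$ independent variables in $[0,C]$ with mean $\hat b_n\ge\beta b_{n-1}/G_n$. Put $\zeta=\lambda/(\beta+\alpha_1/2)\in(1/2,1)$. Then $b_n<\zeta\hat b_n$ has conditional probability at most $CG_n/(Nb_{n-1})$.

Outside these two events $G_nb_n\ge\zeta(\beta b_{n-1}+s/2)$, which implies the inequality defining $\Omega_n$. Since $\mathbb E[G_n\mid\mathcal F_{n-1}]=\xi_{n-1}(L_n\pi_n)$, we obtain
$$\mathbb P(\Omega_{n-1}\setminus\Omega_n)\le\frac CN\,J_{n-1}(\pi_{n-1}+L_n\pi_n).\tag{11}$$

*Step 2: the recursion.* Write $\xi_n(u)/b_n=G_n\xi_n(u)/(G_nb_n)$. Bound the denominator using $\Omega_n$, and apply (3) to the numerator. Split $L_nu$ into its parts outside and inside $B_R$, and use one of the two lower bounds for each. With $\tilde L_n=1_{B_R^c}L_n$, this gives
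$$J_n(u)\le\lambda^{-1}J_{n-1}(\tilde L_nu)+C\|u\|.$$
We have $\|\tilde L_nu\|\le\lambda'\|u\|$ and $J_0(u)\le C\int_{B_{r_N}}u$. Iterating,
$$J_n(u)\le C\|u\|+C\lambda^{-n}I_n,\qquad I_n:=\int_{B_{r_N}}\tilde L_1\cdots\tilde L_nu.$$
Now $I_n\le\lambda'^n\|u\|\int_{B_{r_N}}m$. This proves (10) with $t_N=\sqrt{\log N}$, and with $t_N=1$ when $\int m<\infty$.

*Step 3: the unstable cases.* On $B_R^c$, let $W(x)=|x|^{-q}$ under (U), and $W(x)=(\log|x|)^{-q}$ under (U+).

There is $\kappa'>1$ with the following property for large $|x|$. Except with probability $Ce^{-c|x|^2}$ over $v\sim\varpi$, we have $|x_1|\ge\kappa'|x|$ under (U), and $|x_1|\ge|x|^{\kappa'}$ under (U+). On that event (7) gives $|x_k|\ge|x_1|$, and so $W(x_k)\le\kappa'^{-q}W(x)$, for all $k\ge1$.

Put $\tilde K_nf=K_n(1_{B_R^c}f)$. Taking $q$ large, and enlarging $R$ at the outset, we have $\tilde K_nW\le\lambda'W$ on $B_R^c$. Also $\tilde K_nW\le1$ everywhere. By (3),
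$$I_n=\int u\,\tilde K_n\cdots\tilde K_11_{B_{r_N}}\le\frac{\lambda'^{\,n-1}}{W(r_N)}\int u,$$
where $W(r_N)$ is the value at radius $r_N$. In both cases $1/W(r_N)\le e^{Ct_N}$, which proves (10).

Finally, (10) and (11) give $\mathbb P(\Omega_P^c)\le o(1)+C(P+e^{Ct_N})/N\to0$. ∎

### C.2 Proof of Theorem 4, part 3

Fix $\gamma\in(0,1]$ and let $L,\rho,g,h$ refer to this $\gamma$. Let $n=n(N)\le P$ satisfy $n/P\to\gamma$. Since $P\gg t_N$, (10) gives, uniformly in $u\ge0$,
$$J_n(u)\le C\|u\|+o(1)\int u.\tag{12}$$
The same bound holds for $\mathbb E[1_{\Omega_n}\xi_n(u)]$, since $b_n\le C$. It also holds at time $n-j$ for each fixed $j$.

Let $\mathsf D=\mathsf E\cap L^1$, which $L$ maps into itself. By (12), the variables $1/b_n=\xi_n(\pi_n)/b_n$, $G_n$ and $\xi_n(u)$, for $u\in\mathsf D$, are tight. Also $\xi_n(\pi_\gamma)\to1$ in probability, since $\|\pi_n-\pi_\gamma\|\to0$.

*Step 1: one iteration.* We claim that
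$$G_n\xi_n(u)=\xi_{n-1}(Lu)+o_{\mathbb P}(1)\qquad(u\in\mathsf D).\tag{13}$$
By (12) and norm continuity we may replace $L$ with $L_n$. By (3) and (12), truncating $u$ with a continuous cutoff changes both sides by an arbitrarily small amount in mean on $\Omega_{n-1}$, for large $N$. So we may assume that $u$ has compact support.

Then $u/\pi_n$ is bounded, and the resampling error is $G_nO_{\mathbb P}(N^{-1/2})$. It remains to compare (4) with its conditional mean.

The terms of (4) with $|x_0|+|x_1|\le M$ are bounded, and are conditionally independent over $i$. Their average differs from its conditional mean by $O_{\mathbb P}(N^{-1/2})$. The other terms have conditional absolute mean at most $\xi_{n-1}(u_M)$, where
$$u_M(x)=\beta\sum_{k=0}^T\int1\{|x|+|x_1|>M\}\,\varpi(v_k)\,|u(x_k)|\,\mathrm dv.$$
We have $\int u_M\le\int|u|$. Also $\|u_M\|\to0$ as $M\to\infty$, uniformly in $n$, by (H) for $k\ge1$ and by compact support for $k=0$. Now (12) proves (13).

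*Step 2: the limit of the cloud.* Fix $j$ and put $\Pi=G_{n-j+1}\cdots G_n$. Iterating (13) gives
$$\Pi\,\xi_n(u)=\xi_{n-j}(L^ju)+o_{\mathbb P}(1).$$
By (9), $L^j\pi_\gamma\ge2c\rho^j$ on $B$ for all large $j$, with $c$ independent of $j$. Taking $u=\pi_\gamma$, we find that $\Pi\ge c\rho^jb_{n-j}$ with probability tending to one. Hence, for $u\in\mathsf D$,
$$|\xi_n(u)|\le C\,\frac{\xi_{n-j}(\rho^{-j}|L^ju|)}{b_{n-j}}+o_{\mathbb P}(1).$$
By (12) and Markov's inequality,
$$\limsup_{N\to\infty}\mathbb P(|\xi_n(u)|>\delta)\le C\delta^{-1}\|\rho^{-j}L^ju\|.$$
If $\int hu=0$, the right side tends to zero as $j\to\infty$, by (9). Applying this to $u-\pi_\gamma\int hu$ gives
$$\xi_n(u)\to\int hu\quad\text{in probability, for all }u\in\mathsf D.\tag{14}$$
Take $n=P$ and $u=\pi f$. Since $\hat\pi_P(f)=\xi_P(\pi f)+O_{\mathbb P}(N^{-1/2})$, the first limit in (6) follows.

*Step 3: the normalising constant.* Taking $u=\pi_\gamma$ in (13) and using (14) gives $G_{\lceil\gamma P\rceil}\to\rho_\gamma$ in probability.

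Fix $\delta\in(0,1)$ and let $n_0=\lceil\delta P\rceil$. On $\Omega_P$ we have
$$(\log G_n)^2\le G_n+1/G_n\le G_n+C/b_{n-1}.$$
By (10), the mean of the right side on $\Omega_P$ is bounded uniformly in $n>n_0$. Uniform integrability, followed by dominated convergence in $\gamma$, gives
$$\frac1P\sum_{n>n_0}\log G_n\to\int_\delta^1\log\rho_\gamma\,\mathrm d\gamma\quad\text{in probability.}$$

For the early steps, $\mathbb E\hat Z_{n_0}=1$, and on $\Omega_P$ we have $\hat Z_{n_0}\ge\lambda^{n_0}b_0/b_{n_0}\ge c\lambda^{n_0}$. So $P^{-1}|\log\hat Z_{n_0}|\le2\delta|\log\lambda|$ with probability tending to one. Let $\delta\to0$. ∎

## D Proofs of Propositions 5 and 7

*Proof of Proposition 5.* We may assume $0\le f\le1$. Let $r=(\log N)^{1/(2p+2)}$, and obtain $L_n^r$ from $L_n$ by inserting $1\{|x|,|v|\le r\}$ in each integral. Define $u_P=\pi f$ and $u_{n-1}=L^r_nu_n$.

Then $\sup u_n\le(Cr^d)^{P+1}$, and $1/\mu_\gamma(x,v)\le e^{Cr^{p+1}}$ for $|x|,|v|\le r$. So the functions $u_n/\pi_n$, and the terms of (4) with $u=u_n$ and $|x|,|v|\le r$, are all bounded by some $D=N^{o(1)}$. Dropping the other terms, which are nonnegative, gives
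$$G_n\xi_n(u_n)\ge\xi_{n-1}(u_{n-1})-\Delta_n,\qquad\mathbb E[\Delta_n\mid\mathcal F_{n-1}]\le\frac{D}{\sqrt N}\big(1+\mathbb E[G_n\mid\mathcal F_{n-1}]\big),$$
with $\Delta_n\ge0$. Multiply by $\hat Z_{n-1}$, sum over $n$, and include the initial sampling error:
$$\mathbb E\Big(\int u_0-\hat Z_P\,\xi_P(\pi f)\Big)_+\le\frac{(2P+1)D}{\sqrt N}\to0.$$

Start an unadjusted chain from $\pi$ and apply $K_P,\dots,K_1$ in turn. By the change of variables in Lemma 2, $\pi(f)-\int u_0$ is at most the probability that some trajectory of this chain ends with position or velocity of norm above $r$.

Let $M$ be $2$ plus the sum of the norms of the starting point and the $P$ fresh velocities, so that $M=O_{\mathbb P}(P)$. By the gradient bound, all these end points have norm at most $M^{C^P}$, and at most $C^PM$ when $p=1$. Under the respective assumptions on $P$, these bounds are below $r$ with probability tending to one.

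Thus $\mathbb E(\pi(f)-\hat Z_P\xi_P(\pi f))_+\to0$. The variable in brackets has mean zero, so it tends to zero in $L^1$. Use this for $f$ and for the constant $1$, and recall that $\hat\pi_P(f)-\xi_P(\pi f)\to0$ in probability. ∎

*Proof of Proposition 7.* The claims on $\pi^\star$ and $\rho_\gamma$ follow from Appendix B.

In Lemma 9, the constants $\lambda,\theta$ and Step 1 use only the standing assumptions. Fix $\delta\in(0,1)$. Since $P=O(\log N)$, we can choose $\gamma_0<\delta$ so small that $n_1=\lceil\gamma_0P\rceil$ satisfies, for large $N$,
$$\lambda^{-n_1}\le N^{1/2}\qquad\text{and}\qquad\lambda^{-n_1}\theta^{\delta P-n_1}\le e^{-cP}.$$
Choose $R$ as in Lemma 9 for the interval $[\gamma_0,1]$.

For $n\le n_1$, use the crude recursion $J_n(u)\le\lambda^{-1}J_{n-1}(L_nu)$, which gives $J_n(u)\le C\lambda^{-n}\int u$. By (11), $\mathbb P(\Omega_{n_1})\to1$.

Add to $\Omega_{n_1}$ the requirement that all particles lie in $B_{r_N}$. This removes probability at most $CNJ_{n_1}(\pi_{n_1}1_{B^c_{r_N}})\le CN^{-1/2}$. After this change,
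$$J_{n_1}(u)\le C\lambda^{-n_1}\int_{B_{r_N}}u.$$

Steps 2 and 3 of Lemma 9, started at time $n_1$, give (10) with $\lambda^{-n_1}\theta^{n-n_1}$ in place of $\theta^n$. Therefore $\mathbb P(\Omega_P)\to1$, and (12) holds uniformly for $n\ge\delta P$. The argument of Section C.2 now applies to every $\gamma>\delta$, and its bound on the first $\lceil\delta P\rceil$ steps is unchanged. Let $\delta\to0$. ∎
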